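# On the Construction of Balinski–Tucker Tableaus by Nested Dissection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that a strictly complementary pair of optimal solutions of a linear program can be converted into a Balinski–Tucker tableau in strongly polynomial time. We show that the conversion can exploit the sparsity of the $m\times n$ constraint matrix. Given the pair and a tree decomposition of width $\tau$ of the row-column graph of the matrix, a deterministic strongly polynomial algorithm finds the tableau, in factored form, with $O(n\tau^{\omega-1}\log(2n/\tau))$ arithmetic operations. Here $\omega>2$ is any admissible exponent for matrix multiplication. If the graph is planar or excludes a fixed minor, $O(n^{3/2}\log n)$ operations suffice. For an arbitrary matrix, the pair yields the full tableau in $O(nm^{\omega-1})$ operations. We also extend Zhang's theorem to column sufficient linear complementarity problems, with a maximally complementary solution as input. The main tool is a ratio test that builds the staircase of the tableau from local null vectors.

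**Key words:** Linear programming, Balinski–Tucker tableau, strict complementarity, basis identification, nested dissection, treewidth.

## 1 Introduction

We study the linear program

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

together with its dual

$$(D)\qquad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge 0.$$

Throughout, $A$ is an $m\times n$ matrix of rank $m$ and both problems are solvable. The following fact is classical.

**Lemma 1** *There is an optimal pair $\bar x$, $(\bar y,\bar s)$ with $\bar x+\bar s>0$.*

**Proof.** See Goldman and Tucker [14]. □

Such a pair is called *strictly complementary*. Balinski and Tucker [3] introduced an optimal tableau with a staircase sign pattern, from which such a pair can be read off. The tableau also shows the dimensions of the optimal faces [24, 25]. It is a stronger object than an optimal basis. For instance, if $b=0$ and $c=0$, then every basis is optimal, but finding the staircase solves a homogeneous system of inequalities.

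Megiddo [20] proved that any optimal pair yields an optimal basis in strongly polynomial time. Zhang [25, Theorem 6] proved that a strictly complementary pair yields a Balinski–Tucker tableau in strongly polynomial time. His algorithm solves a linear system in each pass through two nested loops, and no operation count is stated.

A strongly polynomial algorithm for linear programming itself has recently been announced [21]. The version of Li, Tang and Fang [17] returns a strictly complementary pair in $O(n^{50})$ operations, in our notation. It is therefore natural to ask how cheap Zhang's conversion can be made, and whether it extends beyond linear programming.

The closest work on its cost concerns the weaker task of finding a basic solution. Beling and Megiddo [4] do this in $O(m^{1.594}n)$ operations, and van den Brand [6] states $O(n^{2.529})$, each with the matrix multiplication bounds then available. Neither bound benefits from sparsity. Linear systems of treewidth $\tau$, in contrast, can be factored in time linear in $n$ for fixed $\tau$ [13], and Solomonik [23] needs $O(n\tau^{\omega-1})$ operations. Fast interior point methods are also known for small treewidth and small separators [9, 10, 15], but they return approximate solutions and no basis.

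Let $G(A)$ be the bipartite graph that joins row $i$ to column $j$ when $A_{ij}\neq0$. Starting from a strictly complementary pair, we obtain the following bounds.

| Assumption on $G(A)$ | Finding the tableau | Producing one row or column |
|---|---|---|
| tree decomposition of width $\tau$ given | $O(n\tau^{\omega-1}\log(2n/\tau))$ | $O(n\tau)$ |
| planar, or a fixed minor excluded | $O(n^{3/2}\log n)$ | $O(n\log n)$ |
| none | $O(nm^{\omega-1})$ | already written out |

A sparse matrix can have a dense tableau, so in the first two cases the tableau is returned in *factored form*. This consists of the basis, the basic solutions, the ordered partition describing the staircase, and a factorization from which rows and columns are produced. The first bound is within a logarithmic factor of the factorization bound in [23], and it is $O(n\log n)$ for fixed $\tau$. We know of no earlier bounds like the first two, even for finding an optimal basis from an optimal pair.

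We work with linear complementarity problems. For sufficient matrices, Berkelaar, Jansen, Roos and Terlaky [5] gave pivoting algorithms that pass from a solution to a complementary basis, and to a maximally complementary solution. We pass from a solution to a basis with a staircase, and we need only column sufficiency.

Section 2 defines the tableau and its analogue for complementarity problems. Section 3 gives the version of nested dissection that we need. Section 4 contains the new algorithms and the main theorem, and Section 5 concludes.

We use the following notation. For a matrix $Y$, the submatrix $Y_I$ consists of the columns in $I$, and $Y^I$ of the rows in $I$. A basis of (P) is denoted by $B$, its complement by $N$, and its simplex tableau by $T(B)$. We count arithmetic operations, comparisons and pointer operations. *Strongly polynomial* also requires that, on rational input (including the given solution), all numbers have polynomial length.

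We fix a constant $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied by a rational bilinear algorithm in $O(k^\omega)$ operations. One may take $\omega=2.372$ [1] or, according to [22], any $\omega>9/4$. For $k\le l$, a rank-revealing triangular decomposition of a $k\times l$ matrix costs $O(lk^{\omega-1})$ operations [7, 16]. It provides null space bases and generalized inverses. Its entries are quotients of minors, and it is strongly polynomial (cf. [12]).

## 2 Balinski and Tucker's Tableau and Staircase Bases

Let $B$ be a basis with basic solution $x^*$ and reduced costs $s^*$. For $j\in N$, let $r^j$ be the solution of $Ar=0$ whose $j$-th entry is one and whose other nonbasic entries are zero. For $i\in B$, let $d^i$ be the row of $A_B^{-1}A$ belonging to $i$.

**Definition 1** $T(B)$ is a *Balinski–Tucker tableau* if $\{1,\dots,n\}$ is partitioned into sets $I_0,\dots,I_k,J_0,\dots,J_l$, where $I_0$ and $J_0$ may be empty, such that:

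1. $x^*$ is positive on $I_0$ and zero elsewhere, and $s^*$ is positive on $J_0$ and zero elsewhere;
2. each $I_t$, $t\ge1$, contains some $j\in N$ such that $r^j$ is positive on $I_t$ and zero outside $I_0\cup\dots\cup I_t$;
3. each $J_t$, $t\ge1$, contains some $i\in B$ such that $d^i$ is positive on $J_t$ and zero outside $J_0\cup\dots\cup J_t$.

This is the description by extremal directions used in [25, Lemma 6]. Sorting the rows and columns by these sets displays the staircase of [3].

Now consider the complementarity problem

$$(C)\qquad Qx+Q's+Fy=q,\qquad x,s\ge0,\qquad x_is_i=0\quad(i=1,\dots,n),$$

with $x,s\in\mathbb R^n$, $y\in\mathbb R^m$ and $n+m$ equations. Here $m=0$ is allowed. Following [8], we call (C) *column sufficient* if $F$ has independent columns and

$$Q\xi+Q'\sigma+F\eta=0,\quad \xi_i\sigma_i\le0\ \text{ for all } i\qquad\Longrightarrow\qquad \xi_i\sigma_i=0\ \text{ for all } i.$$

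The optimality conditions of (P) and (D) have this property, since there $\xi^T\sigma=0$. So do those of a convex quadratic program with the constraints of (P), since there $\xi^T\sigma\ge0$.

We call the $x_i$ and $s_i$ *signed* variables. A solution is *maximally complementary* if it is positive in every signed variable that is positive in some solution.

A *complementary basis* consists of $y$ and one variable from each pair $\{x_i,s_i\}$, with linearly independent columns. The *direction* of a nonbasic variable is the solution of the homogeneous equations in which this variable is one and the other nonbasic variables are zero.

**Definition 2** Let $\bar z$ solve (C). A *staircase basis for $\bar z$* is a complementary basis, together with a partition $L_0,\dots,L_k$ of the signed variables that are positive in $\bar z$, such that the following holds on the signed variables:

1. the basic solution is positive on $L_0$, which may be empty, and zero elsewhere;
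2. each $L_t$, $t\geq1$, contains a nonbasic variable $p_t$ whose direction is positive on $L_t$ and zero outside $L_0\cup\dots\cup L_t$.

Such a basis displays a face of every dimension from $0$ to $k$.

**Lemma 2** *Let a staircase basis for $\bar z$ have basic solution $z^*$, and let $z^{(j)}$ be the direction of $p_j$. Let $\mathcal F_t$ be the set of solutions of (C) whose signed variables vanish outside $L_0\cup\dots\cup L_t$. Then $\mathcal F_t$ is a polyhedron of dimension $t$, and $z^*+\sum_{j=1}^t\epsilon^jz^{(j)}$ lies in its relative interior for small $\epsilon>0$. If $\bar z$ is maximally complementary, then $\mathcal F_k$ is the whole solution set.*

**Proof.** The sets $L_j$ together contain at most one variable of each pair. So complementarity is automatic, and $\mathcal F_t$ is a polyhedron. For each variable in $L_0\cup\dots\cup L_t$, the first nonzero term of the displayed point is positive. The other signed variables are zero.

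By Definition 2, the only nonbasic variables in $L_0\cup\dots\cup L_t$ are $p_1,\dots,p_t$. Hence the affine hull of $\mathcal F_t$ is $z^*+\mathrm{span}\{z^{(1)},\dots,z^{(t)}\}$, which has dimension $t$. The last claim follows from the definition of maximal complementarity. □

**Lemma 3** *Let (C) be the optimality conditions of (P) and (D). A staircase basis for an optimal pair gives an optimal basis $B$. If the pair is strictly complementary, then $T(B)$ is a Balinski–Tucker tableau.*

**Proof.** Let the basic variables be $x_B$, $s_N$ and $y$. Their matrix is block diagonal, with one block $A_B$ and one block of size $n\times(m+|N|)$. Independence gives $|B|\le m$ and $|N|\le n-m$, so $B$ is a basis of (P). It is optimal by condition 1 of Definition 2.

On the variables $(x,s)$, the direction of a nonbasic $x_j$ is $(r^j,0)$, and that of a nonbasic $s_i$ is $(0,d^i)$. So each $L_t$, $t\ge1$, consists only of $x$-variables or only of $s$-variables. Keeping their order, call the sets of the first kind $I_1,I_2,\dots$ and those of the second kind $J_1,J_2,\dots$. Split $L_0$ into $I_0$ and $J_0$ in the same way. For a strictly complementary pair, these sets partition $\{1,\dots,n\}$ and satisfy Definition 1. □

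## 3 Nested Dissection

This section adapts generalized nested dissection [18] and multifrontal elimination [11]. Similar separator trees, and operators on them, are used in [9]. We give proofs because our matrices may be singular, and because we shall set variables to zero long after they have been eliminated.

A *dissection tree* of a graph is a rooted tree in which each node has at most two children. Its nodes $v$ carry sets $S_v$, possibly empty, that partition the vertices. Whenever an edge joins $S_u$ to $S_v$ with $u\neq v$, one of $u,v$ must be an ancestor of the other.

Let $U_v$ be the union of the sets in the subtree of $v$. Let $\partial_v$ be the set of vertices outside $U_v$ with a neighbor in $U_v$. The *front* of $v$ is $S_v\cup\partial_v$. It contains $\partial_u$ for each child $u$, and every edge has both ends in some front.

For an integer *block size* $\kappa\ge1$, put

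$$f_v=\max\{1,|S_v\cup\partial_v|\},\qquad g_v=\lceil f_v/\kappa\rceil,\qquad \Phi_v=\sum_{u\text{ in the subtree of }v}g_u^2 .$$

Let $\Phi$ be the value of $\Phi_v$ at the root. Let $h$ be the largest sum of the $g_v$ along a path from the root to a leaf. Exchanging the order of summation gives

$$\sum_v g_v\Phi_v\le h\Phi. \tag{1}$$

A *separator* of a graph with nonnegative vertex weights is a vertex set whose removal leaves two mutually nonadjacent parts, each with at most $2/3$ of the total weight. For $1/2\le\gamma<1$, we call a class of graphs *$\gamma$-separable* if every subgraph with $k$ vertices has $O(k)$ edges and, for any weights, a separator of size $O(k^\gamma)$ that can be found in time $O(k^{1+\gamma})$. Planar graphs [19] and graphs excluding a fixed minor [2] are $1/2$-separable.

A tree decomposition is always assumed to have a number of bags linear in the number of vertices.

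**Lemma 4** *Let $G$ have $\nu\ge2$ vertices.*

1. *Given a tree decomposition of width at most $\tau$, where $1\le\tau\le\nu$, put $\kappa=\tau$. A dissection tree with $h=O(\log(2\nu/\tau))$ and $\Phi=O(\nu/\tau)$ can be found in time $O(\nu\tau\log(2\nu/\tau))$.*
2. *If $G$ belongs to a fixed $\gamma$-separable class, put $\kappa=\lceil\nu^{2\gamma-1}\rceil$. A dissection tree with $h=O(\nu^\gamma/\kappa)$ and $\Phi=O((\nu/\kappa)\log\nu)$ can be found in time $O(\nu^{1+\gamma}\log\nu)$.*

**Proof.** We build the tree from the root. If $|U_v|\le\kappa$, make $v$ a leaf and put $\sigma_v=0$. Otherwise let $G_v$ consist of the vertices $U_v\cup\partial_v$ and the edges meeting $U_v$. Find a separator of $G_v$, of size $\sigma_v$, using as weights the indicator of $U_v$ at even depth and that of $\partial_v$ at odd depth. Its intersection with $U_v$ is $S_v$. The nonempty intersections of the two parts with $U_v$ go to the children.

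Put $\beta_v=|\partial_v|$, so that $f_v\le\beta_v+\sigma_v+\kappa$. The boundary of a child lies in the union of the separator and the child's part of $\partial_v$.

The size of $U_v$ shrinks by a factor $2/3$ every two generations, so the depth is $O(\log(2\nu/\kappa))$. For the same reason, the inner nodes of even depth with $t<|U_v|\le 3t/2$ have disjoint sets $U_v$, and there are at most $\nu/t$ of them. Summing over $t=\kappa(3/2)^j$, $j\geq0$, shows that the tree has $O(\nu/\kappa)$ nodes.

In case 1, some bag leaves only components of at most half the total weight, and these can be grouped into two parts as required. Thus $\sigma_v\le\tau+1$. Over two generations, starting at even depth, a boundary of size $\beta$ becomes one of size at most $\frac23(\beta+\tau+1)+\tau+1$. Hence $f_v=O(\tau)$ and $g_v=O(1)$, which gives the bounds on $h$ and $\Phi$.

To bound the time, pass the decomposition to each child, restrict it to the child's graph, and contract bags contained in a neighboring bag. The work at $v$ is then $O(\tau(|U_v|+\tau))$, and summing gives the stated time.

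In case 2, fix a depth $d$. The sets $U_v$ at this depth are disjoint, and every vertex of $\partial_v$ has an edge into $U_v$. So the graphs $G_v$ at depth $d$ have $O(\nu)$ vertices in total. This gives the time bound, and also $\sum\sigma_v^2=O(\nu^{2\gamma})$ at depth $d$.

Let $\Delta_d$ be the Euclidean norm of the vector of the $\beta_v$ at depth $d$. The triangle inequality gives

$$\Delta_{d+1}\le \Delta_d+O(\nu^\gamma)\quad(d\text{ even}),\qquad \Delta_{d+1}\le \tfrac{\sqrt5}{3}\Delta_d+O(\nu^\gamma)\quad(d\text{ odd}).$$

Therefore $\Delta_d=O(\nu^\gamma)$. Since $g_v\le2+(\beta_v+\sigma_v)/\kappa$, we obtain

$$\Phi=O(\nu/\kappa+\nu^{2\gamma}\kappa^{-2}\log\nu)=O((\nu/\kappa)\log\nu).$$

Finally, as $\gamma<1$, we have $\sigma_v\le\beta_v/100+e_v$ with $e_v=O(|U_v|^\gamma)$. Along a path from the root the $e_v$ sum to $O(\nu^\gamma)$. The next boundary size on the path is alternately at most $1.01\beta_v+e_v$ and at most $0.68\beta_v+e_v$. Because $1.01\cdot0.68<1$, the $\beta_v$ and the $\sigma_v$ also sum to $O(\nu^\gamma)$. Thus $h=O(\log\nu+\nu^\gamma/\kappa)=O(\nu^\gamma/\kappa)$. □

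Now let $H$ be any matrix, with a dissection tree of $G(H)$. Let $C_v$ and $D_v$ be the sets of columns in $U_v$ and in $\partial_v$. The rows in $U_v$ involve only these columns.

A *local vector* at $v$ is a vector $z$, indexed by $C_v\cup D_v$, that satisfies the equations of $Hz=0$ belonging to the rows in $U_v$. Its *trace* is indexed by $\partial_v$. It has the entry $z_j$ for a column $j$, and the entry $\sum_{j\in C_v}H_{ij}z_j$ for a row $i$. After extension by zeros, the local vectors of trace zero are exactly the null vectors of $H$ supported in $C_v$.

We treat the nodes children first. While $v$ is being treated, at most $3f_v$ columns of $C_v$ may be *marked*. Let $Z'_v$ be the space of local vectors at $v$ that vanish on the columns marked at proper descendants of $v$. Let $Z_v$ be the subspace that also vanishes on the columns marked at $v$.

We call $v$ *closed* if the trace is injective on $Z_v$. In that case we choose $\dim Z_v$ entries of the trace as coordinates $\alpha_v$ on $Z_v$, and write the whole trace as $\Theta_v\alpha_v$.

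Suppose that all proper descendants of $v$ are closed. The *front vector* $\varphi$ of $z\in Z'_v$ consists of the coordinates $\alpha_u$ of its restrictions to the children $u$, and of its entries $z_j$ on the columns in the front. It has at most $3f_v$ entries. For a row $i$ in the front, put

$$t_i(\varphi)=\sum_{\text{children }u:\ i\in\partial_u}(\Theta_u\alpha_u)_i+\sum_{\text{columns }j\in S_v}H_{ij}z_j .$$

This equals $\sum_{j\in C_v}H_{ij}z_j$, so the trace of $z$ is an explicit linear function of $\varphi$. Moreover, $\varphi$ satisfies

$$(\Theta_u\alpha_u)_j=z_j\qquad\text{for each child }u\text{ and each }j\in D_u, \tag{2}$$

$$t_i(\varphi)+\sum_{j\in D_v}H_{ij}z_j=0\qquad\text{for each row }i\in S_v. \tag{3}$$

Conversely, (2) says that the children's vectors fit together, and (3) supplies the remaining equations. So $Z'_v$ corresponds one-to-one to the solutions of (2) and (3).

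If $v$ is closed, let $\Psi_v$ be the matrix taking $\alpha_v$ to the front vector. The matrix $X_v$ that recovers $z_{C_v}$ from $\varphi$ is defined recursively: it copies the entries on $S_v$, and it takes the value $X_u\Psi_u\alpha_u$ on $C_u$ for each child $u$. We store $\Theta_v$ and $\Psi_v$, but not $X_v$.

**Lemma 5** *Suppose that all proper descendants of $v$ are closed and their matrices are stored.*

1. *Applying $X_v$ to $\kappa$ vectors, or computing $\kappa$ of its rows, takes $O(\kappa^\omega\Phi_v)$ operations.*
2. *If $v$ is closed, then $\Theta_v$ and $\Psi_v$ can be computed in $O(f_v^\omega)$ operations, given the rows of $X_v$ belonging to the marks made at $v$.*
3. *For rational $H$, the entries of all these matrices have length bounded by a single polynomial in the length of $H$, independently of $v$.*

**Proof.** For part 1, follow the recursion downwards for vectors and upwards for rows. At a descendant $u$, the matrix $\Psi_u$, of size at most $3f_u\times f_u$, is multiplied by at most $\kappa$ vectors. This costs $O(g_u^2\kappa^\omega)$.

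For part 2, add the given rows to (2) and (3) as homogeneous equations. Compute a basis of the solutions and their traces. Then select independent trace entries and change to these coordinates. All the matrices have $O(f_v)$ rows and columns.

For part 3, the element of $Z_v$ for which $\alpha_v$ is a given unit vector is the unique solution of a linear system whose data are zeros, ones and entries of $H$. Cramer's rule bounds its length. Apart from zeros and ones, every entry in question is an entry of such a vector or a partial row sum $\sum_j H_{ij}z_j$ of one. □

**Lemma 6** *Let $H$ be nonsingular. After $O(\kappa^\omega h\Phi)$ operations of preprocessing, one system $Hz=e$ can be solved in $O(\kappa^2\Phi)$ operations, and $\kappa$ systems in $O(\kappa^\omega\Phi)$ operations. The computation is strongly polynomial.*

**Proof.** As $H$ has no nonzero null vector, every node is closed without marks. Compute all $\Theta_v$ and $\Psi_v$, and a generalized inverse of the matrix of (2) and (3) at each node. Since $f_v^\omega\le\kappa^\omega g_v\Phi_v$, inequality (1) bounds the cost.

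Going upwards, we choose for each $v$ a solution $z^v$ of the equations in $U_v$ with right-hand side $e$. At a child $u$, every such solution is $z^u$ plus an element of $Z_u$. So $z^v$ is described by a solution $\varphi^v$ of (2) and (3) in which the trace of $z^u$ is added to $\Theta_u\alpha_u$ and the right-hand side of (3) is $e_i$. This system is solvable because $Hz=e$ is. The generalized inverse gives $\varphi^v$, and hence the trace of $z^v$.

Going downwards, write the restriction of the true solution to $v$ as $z^v$ plus the element of $Z_v$ with coordinates $\alpha_v$. At the root, $\alpha_v$ is empty. The vector $\varphi^v+\Psi_v\alpha_v$ contains the solution on $S_v$ and the coordinates $\alpha_u$ for the children.

Each node performs $O(1)$ products with fixed matrices of order $O(f_v)$, which gives the operation counts. These matrices have polynomial length by Lemma 5, and so do their products. □

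## 4 The New Algorithms

We give three algorithms. The first refines a staircase using one null vector, the second handles a block of null vectors, and the third draws such blocks from a dissection tree.

Let (C) be column sufficient and let $\bar z$ be a solution. In each pair $\{x_i,s_i\}$, choose a variable that is zero in $\bar z$ and call it *secondary*. Call the other one *primary*, and identify it with the index $i$.

Let $H$ consist of the primary columns and $F$, and let $H'$ consist of the secondary columns. Let $\bar\zeta$ be $\bar z$ without its secondary entries, so that $H\bar\zeta=q$. Split $\{1,\dots,n\}$ into

$$E_+=\{i:\bar\zeta_i>0\},\qquad E_0=\{i:\bar\zeta_i=0\}.$$

We maintain an ordered partition of $\{1,\dots,n\}$ into *levels*, weights $w_i$, and a set $M$ of marked indices. At the start the levels are $(E_+,E_0)$, the weights are $\bar\zeta_i$ on $E_+$ and one on $E_0$, and $M$ is empty. These two *initial* levels stay in the list as they shrink, even if they are empty. Their *anchors* are, respectively, $\bar\zeta$ and the indicator vector of $E_0$.

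**The Insertion Algorithm (IA)**

- Input: A vector $\rho\ne0$ with $H\rho=0$ and $\rho_M=0$.
- Output: One new level and one new mark.

**Step 1** Let $L$ be the last level on which $\rho$ is not zero. If $\rho$ has no positive entry on $L$, replace $\rho$ by $-\rho$.

**Step 2** Let $\theta:=\min\{w_i/\rho_i: i\in L,\ \rho_i>0\}$, and let $L'$ be the set of indices attaining the minimum.

**Step 3** Let $w_i:=w_i-\theta\rho_i$ on $L\setminus L'$, and $w_i:=\rho_i$ on $L'$.

**Step 4** Remove $L'$ from $L$ and make it a new level immediately after $L$. Add one element of $L'$ to $M$.

The level in Step 1 exists because $F$ has independent columns.

**Remark 1** Step 2 is the usual purification ratio test [20], restricted to one level. The variables that reach zero keep positive weights in a later level, where subsequent vectors can separate them. Thus ties are resolved without perturbing the data and without inspecting any other null vector.

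**Remark 2** We keep the levels in a linked list and compare them by labels. The initial labels are $0$ and $1$. In the $t$-th insertion, $L'$ receives the label of $L$ plus $2^{-t}$, which preserves the order. Only indices in the support of $\rho$ change weight or level. So if $\rho$ is given on a set $C$ containing its support, (IA) takes $O(|C|)$ operations.

**Lemma 7** *After any sequence of insertions, all weights are positive, the initial levels contain no mark, and every other level contains exactly one. Let $V$ be the span of the inserted vectors. Then:*

1. *Restriction to $M$ is a bijection from $V$ onto $\mathbb R^M$.*
2. *Let the level $L$ have the mark $p$. The vector of $V$ that is one at $p$ and zero at the other marks equals $w/w_p$ on $L$, and vanishes on all later levels.*
3. *Let $L$ be an initial level with anchor $a$. The vector of $a+V$ that vanishes on $M$ equals $w$ on $L$, and vanishes on all later levels.*

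**Proof.** The weights stay positive by the choice of $\theta$ and $L'$. An old mark never enters $L'$, because $\rho$ vanishes there. This proves the first sentence.

We claim that every level $L$ has a vector $u^L$ that equals $w$ on $L$ and vanishes on all later levels, where $u^L\in V$ if $L$ is marked and $u^L\in a+V$ if $L$ has the anchor $a$. At the start, the anchors serve. In an insertion, $\rho$ vanishes on the levels after $L$. So we can take $u^L-\theta\rho$ for $L\setminus L'$ and $\rho$ for $L'$, and keep the other vectors. This proves the claim.

Restricted to $M$, the vectors $u^L$ of the marked levels form a triangular matrix with positive diagonal. Since $\dim V\le|M|$, they are a basis of $V$, and part 1 follows.

By triangularity, a vector of $V$ that vanishes on all marks after a level $L$ is a combination of the vectors of the marked levels up to $L$. Those before $L$ vanish on $L$ and on all later levels. So on $L$ and the later levels, the vector is a multiple of $u^L$ if $L$ is marked, and is zero if $L$ is initial. The first case gives part 2. The second case, applied to the difference between $u^L$ and the vector in part 3, gives part 3. □

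**Theorem 1** *Let (C) be column sufficient. Suppose that insertions have been made until no nonzero null vector of $H$ vanishes on $M$. Then $y$, the primary variables outside $M$ and the secondary variables of the pairs in $M$ form a complementary basis. Together with the levels arising from $E_+$, it is a staircase basis for $\bar z$.*

**Proof.** By Lemma 7, every null vector agrees on $M$ with a vector of $V$. By assumption the two are equal, so $V=\ker H$.

Suppose that $H\zeta+H'\sigma=0$, where $\zeta_M=0$ and $\sigma$ vanishes outside $M$. Choose $\rho\in\ker H$ with $\rho_M=-\sigma_M$. Then $H(\zeta+\rho)+H'\sigma=0$, and

$$(\zeta_i+\rho_i)\sigma_i=\begin{cases}-\sigma_i^2,&i\in M,\\ 0,&i\notin M.\end{cases}$$

Column sufficiency gives $\sigma=0$. Then $\zeta$ is a null vector vanishing on $M$, so $\zeta=0$. Hence the $n+m$ chosen columns are independent.

Let $L_0,\dots,L_k$ be the levels arising from $E_+$, in order. The level $L_0$ is the initial one, and all of them precede the levels arising from $E_0$. The basic solution is the vector of $\bar\zeta+V$ that vanishes on $M$, with all secondary variables zero. The direction of the mark of $L_t$ is the vector in part 2 of Lemma 7, again with all secondary variables zero. So parts 3 and 2 of that lemma give the two conditions of Definition 2. □

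Theorem 1 allows any choice of null vectors that vanish on the current marks. We first use this freedom to apply the halving recursion of fast triangular factorization [7, 16].

**The Block Algorithm (BA)**

- Input: A matrix $Y$ whose $k\ge1$ columns are independent null vectors of $H$, vanish on $M$, and are supported in a set $C$.
- Output: $k$ insertions, with a set $M'\subseteq C$ of new marks.

**Step 1** If $k=1$, apply (IA) and stop.

**Step 2** Split $Y=(Y_1,Y_2)$ into two nearly equal blocks. Apply (BA) to $Y_1$, obtaining the marks $M_1$.

**Step 3** Apply (BA) to $Y_2-Y_1(Y_1^{M_1})^{-1}Y_2^{M_1}$.

**Lemma 8** *Algorithm (BA) is well defined, takes $O(|C|k^{\omega-1})$ operations, and makes $Y^{M'}$ nonsingular.*

**Proof.** The case $k=1$ follows from Remark 2 and the choice of the mark. For $k>1$, the matrix $Y_1^{M_1}$ is nonsingular by induction. The columns in Step 3 are independent null vectors that vanish on the old marks and on $M_1$, so they are a valid input. The column operation of Step 3 makes $Y^{M'}$ block triangular with nonsingular diagonal blocks.

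Since $k\le|C|$, this operation costs $O(|C|k^{\omega-1})$. The recursion has two calls of half the size, and $\omega-1>1$, so the total cost has the same order. □

Next we choose null vectors supported in subtrees. Note that a dissection tree of $G([Q\ Q'\ F])$ restricts to one of $G(H)$, with no larger fronts.

**The Tree Algorithm (TA)**

- Input: A solution $\bar z$ of (C), a dissection tree of $G([Q\ Q'\ F])$, and a block size $\kappa$.
- Output: A staircase basis for $\bar z$.

**Step 0** Form $H$ and initialize the levels. Perform Steps 1–4 for each node $v$, children first.

**Step 1** Compute a matrix $K$ whose columns are a basis of the solutions of (2) and (3) with trace zero.

**Step 2** If $K$ has no columns, go to Step 4. Otherwise write $K=(K_1,K_2)$, where $K_1$ holds the first $\kappa$ columns, or all of them if there are fewer. Let $Y:=X_vK_1$ and apply (BA) to $Y$, obtaining the marks $M'$.

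**Step 3** Compute and keep the rows $X_v^{M'}$. Let

$$K:=K_2-K_1(Y^{M'})^{-1}\big(X_v^{M'}K_2\big)$$

and go to Step 2.

**Step 4** Compute $\Theta_v$ and $\Psi_v$.

**Step 5** After the root has been treated, return the basis and the levels of Theorem 1.

**Theorem 2** *Let (C) be column sufficient. Given a solution $\bar z$ and a dissection tree, (TA) finds a staircase basis for $\bar z$ in $O(\kappa^\omega h\Phi)$ operations. On rational input, all numbers have polynomial length.*

**Proof.** *Correctness.* Assume that the proper descendants of $v$ are closed. We claim that, at each visit to Step 2, the columns of $K$ represent a basis of those vectors in $Z'_v$ that have trace zero and vanish on the marks made so far at $v$. This holds after Step 1.

Suppose that it holds at Step 2. All current marks in $C_v$ were made in the subtree of $v$. Hence the columns of $Y$, extended by zeros, are independent null vectors that vanish on $M$, and (BA) applies. The vector represented by $K_1a+K_2a'$ vanishes on $M'$ exactly when

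$$Y^{M'}a+X_v^{M'}K_2a'=0.$$

As $Y^{M'}$ is nonsingular, Step 3 preserves the claim.

When $K$ has no columns left, $v$ is closed, and at most $3f_v$ marks have been made at $v$. The boundary of the root is empty. So at the end no nonzero null vector vanishes on $M$, and Theorem 1 applies.

*Operations.* Steps 2 and 3 are performed at most $3g_v$ times at $v$. Each time:

- computing $Y$ and $X_v^{M'}$ costs $O(\kappa^\omega\Phi_v)$, by Lemma 5;
- (BA) costs $O(|C_v|\kappa^{\omega-1})$, which is $O(\kappa^\omega\Phi_v)$ because $|C_v|\le\kappa\Phi_v$;
- updating $K$ costs $O(\kappa^\omega g_v^2)$.

Steps 1 and 4 cost $O(f_v^\omega)$. So the work at $v$ is $O(\kappa^\omega g_v\Phi_v)$, and (1) gives the total. Reading the matrix and distributing its entries to the fronts takes $O(\kappa^2\Phi)$ operations.

*Length of the numbers.* By Lemma 5, one polynomial bounds the lengths in all $\Theta_v$, $\Psi_v$ and $X_v$. The matrices $K$ of Step 1 come from these by a single elimination, so they also have a uniform polynomial bound.

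Every later column at $v$, whether in $K$ or inside (BA), represents an initial column minus a combination of the first $t$ initial columns, for some $t$. The combination is the unique one for which the result vanishes on the first $t$ marks made at $v$. Cramer's rule therefore bounds all these columns, and in particular all inserted vectors.

The weight of a mark is an entry of an inserted vector, and it never changes. By Lemma 7, every other weight is obtained from these weights and the solution of one linear system in the inserted vectors and the anchors. The labels have $O(n)$ bits. All remaining numbers arise inside a single ratio test, matrix product or elimination applied to the quantities just bounded. □

**Remark 3** If $\bar z$ is maximally complementary, Lemma 2 shows that the resulting basis displays a complete chain of faces, from a vertex up to the whole solution set. This extends Zhang's theorem to column sufficient problems. Without any sparsity assumption, the tree with one node and $\kappa=3n+2m$ gives $O((n+m)^\omega)$ operations. The algorithm does not test whether $\bar z$ is maximally complementary.

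We can now prove the main theorem.

**Theorem 3** *Given a strictly complementary pair for (P) and (D), a deterministic strongly polynomial algorithm finds a Balinski–Tucker tableau within the following bounds.*

1. *If a tree decomposition of $G(A)$ of width at most $\tau$ is given, where $1\le\tau\le m$, then the factored form takes*
$$O\big(n\tau^{\omega-1}\log(2n/\tau)\big)$$
*operations. Any row or column then takes $O(n\tau)$ operations, and the full tableau takes $O(mn\tau^{\omega-2})$.*

2. *If $G(A)$ belongs to a fixed $\gamma$-separable class, where $1/2\le\gamma<1$, then the factored form takes*
$$O\big(n^{1+\gamma+(2\gamma-1)(\omega-2)}\log n\big)$$
*operations, and any row or column then takes $O(n^{2\gamma}\log n)$. For planar graphs and graphs excluding a fixed minor, these bounds are $O(n^{3/2}\log n)$ and $O(n\log n)$.*

3. *For arbitrary $A$, the full tableau takes $O(nm^{\omega-1})$ operations.*

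*If the given pair is optimal but not strictly complementary, an optimal tableau is found within the same bounds.*

**Proof.** For parts 1 and 2, apply Lemma 4 to $G(A)$, which has $m+n\le2n$ vertices. In the resulting tree, replace each row $i$ by the $i$-th primal equation and the variable $y_i$. Replace each column $j$ by $x_j$, $s_j$ and the $j$-th dual equation. Every nonzero coefficient of the optimality conditions joins copies of equal or adjacent vertices of $G(A)$. So we obtain a dissection tree for these conditions, with fronts at most three times as large. Theorem 2 and Lemma 3 now give $B$ and the ordered partition in $O(\kappa^\omega h\Phi)$ operations.

The original tree restricts to dissection trees for $A_B$ and $A_B^T$, and we apply Lemma 6 to both. A row or column of the tableau, including the right-hand side and the reduced costs, needs one solve and at most one product with $A^T$. We compute this product front by front. Thus one row or column costs $O(\kappa^2\Phi)$, and all of them cost $O(\lceil m/\kappa\rceil\kappa^\omega\Phi)$. Substituting the values from Lemma 4 gives the stated bounds.

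For part 3, let $I$ be the set of indices for which $x_i$ is primary, and let $J$ be its complement. Then

$$\ker H=\ker A_I\ \oplus\ \{(\sigma_J,\eta):\ A_I^T\eta=0,\ \sigma_J=-A_J^T\eta\}.$$

The second summand has dimension at most $m$. Computing a basis of it and applying (BA) takes $O(nm^{\omega-1})$ operations.

For the first summand, scan $I$ in groups of at most $m$ columns. Let $C$ consist of the current group and the unmarked columns scanned earlier, and apply (BA) to a basis of $\ker A_C$, unless this space is zero. By Lemma 8, the columns of $C$ that remain unmarked are independent. Hence always $|C|\le2m$, and each of the $O(n/m)$ groups costs $O(m^\omega)$.

At the end no nonzero null vector of $H$ vanishes on $M$, so Theorem 1 and Lemma 3 apply. Forming $T(B)$ costs another $O(nm^{\omega-1})$ operations. Each null space basis is computed directly from $A$, so the lengths are bounded as in Theorem 2.

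Strict complementarity was used only in the second assertion of Lemma 3. This proves the last statement. □

**Remark 4** For $n=2m$, the exponent in part 3 cannot be lowered without faster matrix multiplication. Let $W$ have order $m/2$, let $W'$ have size $(m/2)\times m$, and take

$$A=\begin{pmatrix}\mathrm{Id}&-W&0\\0&\mathrm{Id}&W'\end{pmatrix}.$$

Let $b$ be the sum of the first $m$ columns. Give these columns cost zero and the others cost one. Their indicator vector and $y=0$ form a strictly complementary pair. They also form the only optimal basis, and its tableau contains the product $WW'$.

## 5 Conclusions

The staircase of a Balinski–Tucker tableau can be built one null vector at a time, with work confined to the support of that vector. This lets the construction follow a sparse elimination. Given a strictly complementary pair and a tree decomposition of bounded width, the factored tableau costs $O(n\log n)$ operations. The same method applies to column sufficient complementarity problems.

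Our bounds count exact arithmetic operations, and we make no claim about numerical stability. We leave open whether the logarithm in the treewidth bound can be removed, and whether the exponent $3/2$ for planar graphs can be lowered to $\omega/2$.

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, *Proc. SODA*, 2025.

[2] N. Alon, P. Seymour and R. Thomas, A separator theorem for graphs with an excluded minor and its applications, *Proc. STOC*, 1990, 293–299.

[3] M.L. Balinski and A.W. Tucker, Duality theory of linear programs: A constructive approach with applications, *SIAM Review* 11 (1969) 347–377.

[4] P.A. Beling and N. Megiddo, Using fast matrix multiplication to find basic solutions, *Theoretical Computer Science* 205 (1998) 307–316.

[5] A.B. Berkelaar, B. Jansen, C. Roos and T. Terlaky, Basis- and partition identification for quadratic programming and linear complementarity problems, *Mathematical Programming* 86 (1999) 261–282.

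[6] J. van den Brand, Unifying matrix data structures: Simplifying and speeding up iterative algorithms, arXiv:2010.13888, 2020.

[7] J.R. Bunch and J.E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, *Mathematics of Computation* 28 (1974) 231–236.

[8] R.W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115 (1989) 231–249.

[9] S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye, Fast algorithms for separable linear programs, arXiv:2310.16351, 2023.

[10] S. Dong, Y.T. Lee and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth, arXiv:2011.05365, 2020.

[11] I.S. Duff and J.K. Reid, The multifrontal solution of indefinite sparse symmetric linear equations, *ACM Transactions on Mathematical Software* 9 (1983) 302–325.

[12] J. Edmonds, Systems of distinct representatives and linear algebra, *Journal of Research of the National Bureau of Standards* 71B (1967) 241–245.

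[13] F.V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh and M. Wrochna, Fully polynomial-time parameterized computations for graphs and matrices of low treewidth, arXiv:1511.01379, 2015.

[14] A.J. Goldman and A.W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[15] Y. Gu and Z. Song, A faster small treewidth SDP solver, arXiv:2211.06033, 2022.

[16] O.H. Ibarra, S. Moran and R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, *Journal of Algorithms* 3 (1982) 45–56.

[17] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[18] R.J. Lipton, D.J. Rose and R.E. Tarjan, Generalized nested dissection, *SIAM Journal on Numerical Analysis* 16 (1979) 346–358.

[19] R.J. Lipton and R.E. Tarjan, A separator theorem for planar graphs, *SIAM Journal on Applied Mathematics* 36 (1979) 177–189.

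[20] N. Megiddo, On finding primal- and dual-optimal bases, *ORSA Journal on Computing* 3 (1991) 63–65.

[21] OpenAI, manuscript on strongly polynomial linear programming, 2026, as described in [17].

[22] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[23] E. Solomonik, Sparse LDL, LU, and inverse butterfly factorization via tree decomposition, arXiv:2504.20305, 2025.

[24] G.A. Tijssen and G. Sierksma, Balinski–Tucker simplex tableaus: Dimensions, degeneracy degrees, and interior points of optimal faces, *Mathematical Programming* 81 (1998) 349–372.

[25] S. Zhang, On the strictly complementary slackness relation in linear programming, Erasmus University Rotterdam, November 1993.
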